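# Robust contraction-based model predictive control for driftless nonholonomic systems: the worst-case horizon is quadratic in the degree of nonholonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based Model Predictive Control (MPC) replaces the usual terminal ingredients with a simple function that must shrink within the prediction horizon. Its design raises two questions: how long the horizon has to be, and which function makes it shortest. We answer both up to a constant factor, in the worst case over smooth driftless systems with degree of nonholonomy at most $r$, whose vector fields are known up to a time-invariant error that is small in the $C^r$ norm. Near the origin, every positive definite quadratic function can be robustly contracted in $2r^2-3r+2$ steps, whatever the state dimension. Conversely, for each odd $r\ge5$ there is a system with zero-order hold on which no deterministic controller that keeps the state near the origin can guarantee the decrease of any continuous positive definite function within $(r-1)(r-3)/4$ steps. The upper bound is attained by an MPC without terminal constraints that penalizes the iterated integrals of the input and stores its plan between updates. From any sublevel set in the interior of the state constraints, and for sufficiently small model errors and disturbances, the closed loop satisfies the constraints and is input-to-state stable. Without disturbances, it converges exponentially to the origin despite the model error.

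## 1 Introduction

Model Predictive Control chooses the input of a constrained plant by repeatedly optimizing its predicted behavior over a finite horizon. Stability is usually obtained from a terminal cost and a terminal set computed on a linearization [1]. This route is closed for driftless nonholonomic systems, such as kinematic models of wheeled vehicles, because their linearization is not stabilizable. Dropping the terminal ingredients is not enough, since quadratic stage costs can then fail for every horizon [2].

One remedy is to tailor the stage cost to the sub-Riemannian geometry of the system [3], [4], [5]. It requires privileged coordinates, and it gives local asymptotic stability for an exact model and a sufficiently long horizon. The MPC results that give exact convergence under plant-model mismatch [6], [7] rest on quadratic bounds on the optimal cost, which these systems do not satisfy.

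Another remedy is to ask only that a simple function $\Gamma$ of the state contract within the horizon [8], [9], [10], [11]. Polver, Limon, Previdi and Ferramosca [12] combined this idea with constraint tightening, aiming at input-to-state practical stability with the shortest possible horizon. Short horizons matter there because the tightening grows at each prediction step. In [12], contractivity is an assumption, the horizon is found by gridding the state space, and the choice of the best contractive function is left open.

In this work we study these questions for driftless systems with a small time-invariant error in the vector fields. Let $r$ bound the length of the Lie brackets needed to span the state space. We prove three results.

1. Every positive definite quadratic function is robustly contractive near the origin with horizon $2r^2-3r+2$.
2. With this horizon, an MPC without terminal constraints is input-to-state stable (ISS) on a sublevel set of $\Gamma$, for small enough model errors and disturbances. The model error causes no offset. The only geometric information in the cost is the number $r$.
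3. On suitable systems with zero-order hold, about $r^2/4$ steps are necessary. This holds for every continuous positive definite function, and for every deterministic controller that keeps the state near the origin, including adaptive ones.

In the worst case, therefore, no contractive function beats a quadratic one by more than a factor of about eight. A terminal equality constraint, in comparison, can require a horizon exponential in $r$. Only the horizon is independent of the dimension: the contraction factor and the admissible uncertainty depend on the system, and we do not estimate them.

The closest earlier work outside MPC is that of Morin and Samson [13], which builds on Bennani and Rouchon [14]. It obtains exponential stabilization of driftless systems despite unmodeled dynamics, using periodically updated open-loop controls. The idea of gaining robustness by keeping the iterated integrals of the input small comes from there. We turn it into a cost for a constrained optimization problem, and determine how many sampling steps it takes. Iterated integrals also appear in predictive control as tracking objectives [15] and as data-driven predictors [16].

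Decreasing a function along one Lie bracket at a time is the principle of [17], [18]. The nested commutators used there take up to $3\cdot2^{r-1}-2$ steps. We replace them by products that come from a cancellation identity of Murota, Dai and Koczor [19], found for Hamiltonian simulation. What we add is that the first terms surviving this cancellation span all the bracket directions. Our lower bound covers a trajectory by affine subspaces on which a shifted Pfaffian vanishes, an argument reminiscent of the circuit lower bounds in [20].

Section 2 recalls iterated integrals and states the problem. Section 3 presents the controller, and Section 4 the lower bounds. Section 5 treats two examples analytically, and Section 6 concludes. The proofs are collected in the Appendix.

### Notation

The set $[a,b]$ contains only integers when it is used for indices. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathcal B_R$ is the closed ball of radius $R$ around the origin. Bold letters denote sequences, with $\|\mathbf u\|^2=\sum_j\|u(j)\|^2$ and $\|\mathbf w\|_\infty=\sup_j\|w(j)\|$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The norm $\|\cdot\|_{C^r}$ is the supremum over $\mathbb R^n$ of all derivatives of order at most $r$. A $\mathcal K$-function is continuous, strictly increasing and zero at zero.

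For a skew-symmetric matrix $A$ of even size, $\operatorname{Pf}(A)$ is its Pfaffian, so that $\operatorname{Pf}(A)^2=\det A$. The principal submatrix indexed by $J$ is $A_J$, and $\operatorname{Pf}(A_\emptyset)=1$.

## 2 Preliminaries

We first recall how the motion of a driftless system depends on its input, and then formulate the control problem.

### 2.1 Iterated integrals of driftless systems

Let $g=(g_1,\dots,g_m)$ be vector fields on $\mathbb R^n$. Fix nonnegative piecewise constant hold functions $h_1,\dots,h_m$ on $[0,1)$, each with integral one. The zero-order hold is $h_i\equiv1$. A sequence $\mathbf u=\{u(0),\dots,u(N-1)\}$ defines the signals $\bar u_i(t)=h_i(t-j)u_i(j)$ for $t\in[j,j+1)$, and the trajectory

$$\dot\zeta=\sum_{i=1}^m\bar u_i(t)\,g_i(\zeta),\qquad \zeta(0)=x. \tag{1}$$

We write $\phi_g(j;x,\mathbf u)=\zeta(j)$, and denote the one-step map by $f_g(x,u)$.

For a word $I=(i_1,\dots,i_l)$ of length $|I|=l$ with letters in $[1,m]$, set

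$$S_I(\mathbf u)=\int_{0<t_1<\dots<t_l<N}\bar u_{i_1}(t_1)\cdots\bar u_{i_l}(t_l)\,dt .$$

This is a polynomial in $\mathbf u$ that does not depend on $g$, and $|S_I(\mathbf u)|\le(\sqrt{mN}\|\mathbf u\|)^{|I|}$. Given noncommuting symbols $X_1,\dots,X_m$, the *signature* of $\mathbf u$ is the formal series $S(\mathbf u)=1+\sum_IS_I(\mathbf u)X_I$, where $X_I=X_{i_1}\cdots X_{i_l}$. We use two classical facts [21].

- **Chen's identity.** The signature of a concatenation is the product of the signatures. One step with $u_i=t$ and all other inputs zero has signature $e^{tX_i}$.
- **The shuffle identity.** The product $S_IS_J$ is the sum of the $S_K$ over all interleavings $K$ of $I$ and $J$, counted with multiplicity.

Regard vector fields as differential operators, and let $g_I=g_{i_1}\cdots g_{i_l}\,\mathrm{id}$. Applying the fundamental theorem of calculus $q$ times gives the Chen–Fliess expansion

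$$\zeta(N)=x+\sum_{1\le|I|<q}S_I(\mathbf u)g_I(x)+\sum_{|I|=q}\int_{0<t_1<\dots<t_q<N}g_I(\zeta(t_1))\,\bar u_{i_1}(t_1)\cdots\bar u_{i_q}(t_q)\,dt. \tag{2}$$

A *Lie polynomial* $Z$ is a linear combination of the $X_i$ and their iterated commutators. Substituting $g_i$ for $X_i$ turns it into a vector field $Z^g$.

### 2.2 Problem formulation

The controller knows the model $g$, whereas the plant is

$$x(k+1)=f_{\tilde g}(x(k),u(k))+w(k),\qquad \tilde g\in\mathcal G_\delta:=\{\tilde g\in C^r:\ \|\tilde g-g\|_{C^r}\le\delta\}. \tag{3}$$

The fields $\tilde g$ are unknown and time-invariant, and $w$ is an unknown disturbance. The state is measured. The constraints are $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ at all sampling instants.

**Assumption 1 (Constraint sets).** The sets $\mathcal X$ and $\mathcal U$ are compact and contain the origin in their interiors.

**Assumption 2 (Degree of nonholonomy).** The fields $g_i$ are smooth, and they and each of their derivatives are bounded. Their Lie brackets of length at most $r$ span $\mathbb R^n$ at every point of $\mathcal X$.

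The ranks of the shorter brackets need not be constant. In the examples, polynomial fields are understood to be multiplied by a smooth compactly supported function that equals one on a ball containing $\mathcal X$ and all the trajectories considered.

**Definition 1 (Robust contractivity).** A continuous positive definite function $\Gamma$ is *robustly contractive with horizon $N$* if there are $\gamma\in(0,1)$, $\delta>0$ and $\alpha\in\mathcal K$ with the following property. For every $x$ in a neighborhood of the origin, some $\mathbf u\in\mathcal U^N$ satisfies

$$\|\mathbf u\|\le\alpha(\|x\|),\qquad \min_{j\in[1,N]}\Gamma\big(\phi_{\tilde g}(j;x,\mathbf u)\big)\le\gamma\,\Gamma(x)\quad\forall\tilde g\in\mathcal G_\delta. \tag{4}$$

This is a local form of the contractivity assumed in [12], with two additions. The contraction must hold for the plant as well as for the model. The maneuver must also shrink with $x$, because excursions of fixed size would rule out Lyapunov stability.

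We denote by $N^\star(r)$ the least $N$ such that every model with zero-order hold satisfying Assumptions 1 and 2, with any $n$ and $m$, has some robustly contractive function with horizon $N$. Our aims are to find the order of $N^\star(r)$ and to design an MPC that attains it. The controller accepts any function of the following kind.

**Assumption 3 (Contractive function).** The function $\Gamma\in C^2(\mathbb R^n)$ is positive definite, and so is its Hessian at the origin. For some $\omega>0$, the set $\Omega=\{x:\Gamma(x)\le\omega\}$ lies in the interior of $\mathcal X$ and contains no critical point of $\Gamma$ except the origin.

**Remark 1.** Assumption 3 does not involve the dynamics. Every $\Gamma(x)=x^\top Px$ with $P\succ0$ satisfies it. If $\mathcal X$ is convex, $\Omega$ can cover any compact subset of its interior. To see this, enclose that subset in the interior of a polytope $\{x:a_i^\top x\le1\ \forall i\}\subset\operatorname{int}\mathcal X$. Then take $\omega=1$ and $\Gamma(x)=\epsilon\|x\|^2+\sum_i\max\{a_i^\top x,0\}^l$, with $l$ large and $\epsilon$ small.

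## 3 The proposed robust contraction-based MPC

We first bound the prediction error and construct short maneuvers that keep this bound small. We then present the controller and its closed-loop properties.

### 3.1 Robust design of the controller

Correcting a state $x$ may require inputs of size $\|x\|^{1/r}$. A tube that accumulates the model error step by step then has radius of order $\delta\|x\|^{1/r}$. For $r\ge2$ this exceeds $\|x\|$ near the origin, so such a tube cannot certify the contraction of a quadratic function. We use instead

$$\rho(\mathbf u)^2:=\sum_{1\le|I|<r}S_I(\mathbf u)^2+\|\mathbf u\|^{2r}. \tag{5}$$

**Lemma 1 (Bounds on the prediction error).** Let Assumptions 1 and 2 hold and fix $N$. There is $c_0>0$ such that, for all $\delta\le1$, $\tilde g\in\mathcal G_\delta$, $\mathbf u\in\mathcal U^N$, $\mathbf w$ and $j\in[0,N]$, the solution of (3) from any $x(0)=x$ satisfies

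$$\|\phi_g(j;x,\mathbf u)-x\|\le c_0\|\mathbf u\|, \tag{6a}$$

$$\|x(j)-\phi_g(j;x,\mathbf u)\|\le c_0\big(\delta\|\mathbf u\|+\|\mathbf w\|_\infty\big), \tag{6b}$$

$$\|x(N)-\phi_g(N;x,\mathbf u)\|\le c_0\big(\delta\rho(\mathbf u)+\|\mathbf w\|_\infty\big). \tag{6c}$$

*Proof.* See Appendix A.1.

The tube may thus widen during a maneuver and narrow again at its end, provided that the low-order iterated integrals cancel. The next lemma shows that quadratically many steps achieve this along a spanning set of directions. A spanning set is enough for contraction, since one of its members always has a definite component along $\nabla\Gamma$.

**Lemma 2 (Short maneuvers that span all brackets).** For each $q\ge1$ there are a constant $c>0$ and a finite spanning set $\mathcal Z_q$ of the homogeneous Lie polynomials of degree $q$ with the following property. For all $Z\in\mathcal Z_q$ and $s\in\mathbb R$, some sequence $\mathbf u$ of $2q^2-3q+2$ steps satisfies

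$$\|\mathbf u\|\le c|s|^{1/q},\qquad S(\mathbf u)=1+sZ+(\text{terms of degree greater than }q). \tag{7}$$

Each step uses at most one input.

*Proof.* See Appendix A.2.

### 3.2 Controller formulation

Choose any $\mu>0$ and $\nu\in(0,1)$, and any $\eta>0$ with $\Omega\oplus\mathcal B_{2\eta}\subseteq\mathcal X$. The optimization problem $P_N(x)$ is

$$\begin{aligned}\min_{\mathbf u\in\mathcal U^N}\quad&V_N(x,\mathbf u):=\Gamma\big(\phi_g(N;x,\mathbf u)\big)+\mu\,\rho(\mathbf u)^2\\ \text{s.t.}\quad&\phi_g(j;x,\mathbf u)\in\mathcal X\ominus\mathcal B_\eta,\quad j\in[0,N].\end{aligned} \tag{8}$$

Its value is $V_N^*(x)$, which is $+\infty$ if the problem is infeasible. Otherwise a minimizer exists by compactness. There is no terminal constraint, and the tightening does not grow along the horizon.

The controller stores an input sequence and its cost $\theta$. At each instant $k$ it acts as follows.

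1. Solve $P_N(x(k))$.
2. Declare $k$ an *update instant* if $k=0$, if $N$ steps have passed since the last update, or if $V_N^*(x(k))\le\nu\theta(k-1)$.
3. At an update instant, store a minimizer and set $\theta(k)=V_N^*(x(k))$. Otherwise keep the stored sequence and set $\theta(k)=\theta(k-1)$.
4. Apply the first unused element of the stored sequence.

A plan is interrupted only for a better one, and may run for up to $N$ steps. This allows the errors created in the first part of a maneuver to cancel in the rest of it.

**Lemma 3 (Contraction of the optimal cost).** Let Assumptions 1–3 hold, and let $N\ge2r^2-3r+2$. There is $\gamma\in(0,1)$ such that, for every $x\in\Omega$, the problem $P_N(x)$ is feasible and

$$V_N^*(x)\le\gamma\,\Gamma(x). \tag{9}$$

*Proof.* See Appendix A.3.

We can now state the first main result.

**Theorem 1 (Robust contraction and stability with a quadratic horizon).** Let Assumptions 1–3 hold, and let $N\ge2r^2-3r+2$. Then $\Gamma$ is robustly contractive with horizon $N$. Moreover, there are $\delta,\bar w,c>0$ and $\lambda\in(0,1)$ such that, for all $x(0)\in\Omega$, $\tilde g\in\mathcal G_\delta$ and $\|\mathbf w\|_\infty\le\bar w$, the closed loop has the following properties:

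1. $P_N(x(k))$ is feasible at every update instant, so the controller is defined for all $k\ge0$;
2. $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ for all $k\ge0$;
3. for all $k\ge0$,

$$\|x(k)\|+\|u(k)\|\le c\big(\lambda^k\|x(0)\|+\|\mathbf w\|_\infty\big)^{1/r}. \tag{10}$$

*Proof.* See Appendix A.4.

Inequality (10) is an ISS estimate with no constant term and no term in $\delta$. For $\mathbf w=\mathbf 0$, the origin is stable and exponentially attractive for every plant in $\mathcal G_\delta$.

**Remark 2.** The exponent in (10) cannot be increased if brackets of length $r$ are needed at the origin. In that case the ball-box theorem [22] gives states $x$, arbitrarily close to the origin, whose sub-Riemannian distance from it is at least a constant times $\|x\|^{1/r}$. If an input makes the model converge from such a state, then $\sum_k\|u(k)\|$ is at least of the same order.

**Remark 3.** The proof uses optimality only through (9). Fix $\gamma'\in[\gamma,1)$, and use any solver that returns a feasible sequence of cost at most $\gamma'\Gamma(x)$ whenever $x\in\Omega$. If the returned cost replaces $V_N^*$ in the algorithm, Theorem 1 holds with different constants. The remaining freedom can be used to optimize any stage cost.

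## 4 Limits on the prediction horizon

We now show that neither a better contractive function nor a better controller can remove the quadratic growth.

Fix $d\ge2$. The state consists of a vector $a\in\mathbb R^{2d}$, the entries above the diagonal of a skew-symmetric matrix $A\in\mathbb R^{2d\times2d}$, and a scalar $y_J$ for each subset $J\subseteq[1,2d]$ of even size. With inputs $v\in\mathbb R^{2d}$ and $u_0\in\mathbb R$ and a zero-order hold, the model is

$$\dot a=v,\qquad \dot A=av^\top-va^\top,\qquad \dot y_J=\operatorname{Pf}(A_J)\,u_0. \tag{11}$$

We write $y_\star$ for $y_{[1,2d]}$, so that $\dot y_\star=\operatorname{Pf}(A)u_0$.

Each step changes $A$ by a matrix of rank at most two. The next lemma shows that a long succession of such changes still fits in the zero set of one shifted Pfaffian.

**Lemma 4 (A shifted Pfaffian that vanishes along the trajectory).** Let $A(t)$, $t\in[0,T]$, be an absolutely continuous path of skew-symmetric $2d\times2d$ matrices. Let $0=t_1<\dots<t_{B+1}=T$ with $B\le d$. Suppose that, on each interval $[t_b,t_{b+1}]$, the range of $\dot A(t)$ lies in a fixed subspace $\mathcal V_b$ of dimension at most $2(d-b)+1$. Then there is a skew-symmetric $M$ such that

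$$\|M\|\le3\sqrt d\,\max_{b\le B}\|A(t_b)\|,\qquad \operatorname{Pf}(A(t)-M)=0\quad\forall t\in[0,T].$$

*Proof.* See Appendix A.5.

In the second main result, a *controller* is any deterministic rule that selects $u(k)\in\mathcal U$ from $x(0),\dots,x(k)$.

**Theorem 2 (No guaranteed decrease with a short horizon).** The model (11) satisfies Assumption 2 with $r=2d+1$. Let

$$1\le N\le d(d-1)=\frac{(r-1)(r-3)}4 .$$

1. For every $\delta>0$ there is $R>0$ for which the following holds. Given any continuous positive definite $\Gamma$, there are nonzero states $x(0)$, arbitrarily close to the origin, such that for every controller some plant in $\mathcal G_\delta$, with $\mathbf w=\mathbf 0$, either leaves $\mathcal B_R$ within $N$ steps or satisfies
$$\Gamma(x(k))\ge\Gamma(x(0))\quad\forall k\in[1,N].$$
In particular, no function is robustly contractive with horizon $N$. The same is true if $\mathcal G_\delta$ is defined by any $C^l$ norm with $l\ge r$.
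2. A positive definite quadratic function fails Definition 1 with horizon $N$ even if (4) is required only for $\tilde g=g$.

*Proof.* See Appendix A.6.

We combine the two theorems, using the model of degree $r-1$ when $r$ is even.

**Corollary 1 (Order of the shortest horizon).** For every $r\ge5$,

$$\frac{(r-2)(r-4)}4<N^\star(r)\le2r^2-3r+2 .$$

**Remark 4.** The model (11) also measures the advantage of contraction over a terminal equality constraint. By reversing the flows, the states that can be steered to the origin in $N$ steps lie in the image of a smooth map on $\mathbb R^{mN}$. This image has measure zero if $mN<n$. For (11) we have $m=r$ and $n>2^{r-2}$. A terminal equality constraint therefore needs $N>2^{r-2}/r$ to be feasible on a neighborhood of the origin.

The number of inputs in (11) grows with $r$. Up to logarithmic factors, two are enough.

**Proposition 1 (Systems with two inputs).** There are a constant $c>0$ and, for infinitely many $r$, a two-input model with zero-order hold that satisfies Assumption 2 and for which statement 1 of Theorem 2 holds whenever $1\le N\le c\,r^2/\log^3r$.

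*Proof.* See Appendix A.7.

## 5 Case studies

The first example shows the cancellation behind (6c). The second shows that a particular system can need far fewer steps than the worst case.

### 5.1 The nonholonomic integrator

The nominal system used in [9] and [12] is

$$x_1^+=x_1+u_1,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+x_1u_2 .$$

It has the form (1) with $g_1=(1,0,0)$ and $g_2=(0,1,x_1)$, when $h_2$ is supported on the first half of the sampling interval and $h_1$ on the second. Here $r=2$, so Theorem 1 applies with $N=4$ and

$$V_4(x,\mathbf u)=\hat x(4)^\top P\hat x(4)+\mu\Big\|\sum_{j=0}^3u(j)\Big\|^2+\mu\|\mathbf u\|^4,\qquad \hat x(4)=\phi_g(4;x,\mathbf u),$$

for any $P\succ0$ and $\mu>0$.

Consider the plant $\tilde g_1=(1+\delta_1,0,\delta_3)$, $\tilde g_2=(0,1+\delta_2,x_1+\delta_4)$, with unknown constants $|\delta_i|\le\delta$. From $(0,0,x_3)$, apply the inputs $(t,0)$, $(0,s)$, $(-t,0)$, $(0,-s)$, where $ts=-x_3$ and $|t|=|s|$. The intermediate prediction errors can be of order $\delta\sqrt{|x_3|}$, which exceeds the initial error when $x_3$ is small. Nevertheless, the final state is exactly $(0,0,-\delta_1x_3)$.

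The horizon 4 is not directly comparable with the horizon 10 in [12]. That value concerns the whole state constraint set and a prescribed perturbation bound, while ours concerns $\Omega$ and sufficiently small uncertainty. The perturbation in [12] is an error in the gain of $u_1$. If it is constant, it is a model error and causes no offset. If it varies in time, Theorem 1 covers it only as an additive disturbance.

### 5.2 Systems in power form

Consider, with a zero-order hold, the model of degree $r$

$$\dot x_0=u_1,\qquad \dot x_i=x_0^{\,i-1}u_2,\quad i\in[1,r]. \tag{12}$$

Its shortest horizon is linear in $r$.

*Theorem 1 holds for $N\ge4r-1$.* Apply the product (14) of Appendix A.2 to

$$F(z)=e^{zX_1}e^{zX_2}e^{-zX_1}=\exp\Big(\sum_{l\ge1}\frac{z^l}{(l-1)!}\operatorname{ad}_{X_1}^{\,l-1}X_2\Big).$$

After merging adjacent factors, it takes $4q-1$ steps. The part of its leading coefficient that is linear in $X_2$ is $\kappa_q\operatorname{ad}_{X_1}^{q-1}X_2/(q-1)!$, where $\kappa_q\ne0$ by (15). The other parts contain $X_2$ at least twice. They vanish for (12), because the fields $\operatorname{ad}_{g_1}^lg_2$ commute with each other. The field $g_1$ and the fields $\operatorname{ad}_{g_1}^{q-1}g_2$, $q\le r$, span the state space. The proof of Lemma 3 needs only maneuvers of the form (7) whose fields $Z^g$ span, so it applies.

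*No function is robustly contractive if $2N+2\le r$.* Given an initial state and an input sequence, set

$$Q(\xi)=\xi^{\,r-2N-2}\prod_{k=0}^N\big(\xi-x_0(k)\big)^2,$$

and replace the last equation of (12) by $\dot x_r=Q'(x_0)u_2/r$. This plant lies in $\mathcal G_\delta$ when the state and the inputs are small. The integral of $Q'(x_0(t))$ over each step is zero: for $u_1\ne0$ both endpoints are roots of $Q$, and for $u_1=0$ the point $x_0$ is a multiple root. Hence $x_r(k)=x_r(0)$ for $k\le N$. As in Appendix A.6, $\Gamma$ then cannot decrease from its minimizer on $\{x\in\mathcal B_1:x_r=s\}$ when $s>0$ is small.

## 6 Conclusion

For smooth driftless systems with a small time-invariant model error, the worst-case horizon needed to guarantee contraction grows as the square of the degree of nonholonomy. Quadratic functions attain this order, and neither other functions nor feedback within the horizon can improve it. Penalizing the iterated integrals of the input gives an MPC that works with such a horizon, needs no terminal constraint, and converges to the origin despite the model error.

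A factor of about eight remains between the two bounds, and a polylogarithmic factor remains for a fixed number of inputs. Explicit robustness margins and systems with drift are not covered.

## Appendix A: Proofs

Below, $c$ denotes a positive constant that may change between occurrences. It may depend on the model, the constraint sets and the design parameters, but not on the state, the input, the plant or the disturbance.

### A.1 Proof of Lemma 1

Let $L=\sum_i\int_0^N|\bar u_i|\,dt$. Then $L\le\sqrt{mN}\|\mathbf u\|$, which is bounded on $\mathcal U^N$. Since $g$ is bounded, (6a) follows.

The fields in $\mathcal G_1$ have a common Lipschitz constant. Hence so do the maps $f_{\tilde g}(\cdot,u)$ for $u\in\mathcal U$, and

$$\|x(j)-\phi_{\tilde g}(j;x,\mathbf u)\|\le c\|\mathbf w\|_\infty,\qquad j\le N .$$

It remains to compare the solutions $\zeta$ and $\tilde\zeta$ of (1) for $g$ and $\tilde g$. Grönwall's inequality gives $\|\tilde\zeta(t)-\zeta(t)\|\le c\delta L$ on $[0,N]$, which proves (6b).

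For $|I|\le r$, the function $g_I$ is a polynomial in the derivatives of $g$ of order less than $r$. Therefore $\sup\|\tilde g_I-g_I\|\le c\delta$. As $g_I$ is Lipschitz, also $\|\tilde g_I(\tilde\zeta(t))-g_I(\zeta(t))\|\le c\delta$. Subtracting the two expansions (2) with $q=r$ gives

$$\|\tilde\zeta(N)-\zeta(N)\|\le c\delta\Big(\sum_{1\le|I|<r}|S_I(\mathbf u)|+L^r\Big)\le c\delta\rho(\mathbf u),$$

which proves (6c). ∎

### A.2 Proof of Lemma 2

**Cancellation.** Let $F(z)=1+zF_1+z^2F_2+\cdots$ be a formal series with noncommuting coefficients, and set

$$\tau_j=\frac{1-\cos(\pi j/q)}2 . \tag{13}$$

Lemma 1 of [19] states that

$$W_F(z):=\prod_{j=1}^{2q-1}F(\tau_jz)^{(-1)^{j+1}}=1+z^qZ(F)+O(z^{q+1}) \tag{14}$$

for some coefficient $Z(F)$. The factors are ordered by increasing $j$.

We recall the argument of [19]. Replace the angle $\pi j/q$ by $\psi+\pi j/q$, and let $j$ run from $0$ to $2q-1$. At $\psi=0$ this gives $W_F$. At $\psi=\pi/(2q)$, the factors $j$ and $2q-1-j$ are mutually inverse, so the product collapses to $1$. The same happens if all exponents change sign. At any other odd multiple of $\pi/(2q)$, the product is a cyclic rotation of one of these two products, so it equals $1$ as well. Thus, for $l\ge1$, the coefficient of $z^l$ is a trigonometric polynomial in $\psi$ of degree at most $l$ with $2q$ zeros per period. It vanishes identically when $l<q$.

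We also need the number

$$\kappa_q:=\sum_{j=0}^{2q-1}(-1)^{j+1}\tau_j^q=-4q\left(-\tfrac14\right)^q\ne0. \tag{15}$$

To compute it, expand $\tau_j^q$ in the powers $e^{\mathrm il\pi j/q}$ with $|l|\le q$. The alternating sum removes all of them except $l=\pm q$, and these two have coefficient $(-1/4)^q$.

**The maneuvers.** For a word $I$ of length $q$ and signs $\sigma\in\{-1,1\}^q$, let

$$F^{I,\sigma}(z)=e^{z\sigma_1X_{i_1}}\cdots e^{z\sigma_qX_{i_q}},$$

and let $\mathcal Z_q$ be the set of all the $Z(F^{I,\sigma})$. For these series, the coefficient of $z^l$ in (14) is homogeneous of degree $l$. The coefficient $Z(F^{I,\sigma})$ is also the coefficient of $z^q$ in the logarithm of (14), so it is a Lie polynomial by the Baker–Campbell–Hausdorff formula.

The product (14) contains $q(2q-1)$ exponentials. At each of its $2q-2$ junctions, the adjacent exponentials involve the same letter and can be merged. This leaves $2q^2-3q+2$ exponentials, each with a coefficient proportional to $z$. By Chen's identity, their product is the signature of a sequence with that many steps. For $s\ge0$, the choice $z=s^{1/q}$ gives (7). For $s<0$, take the sequence for $|s|$, reverse its order and change its signs, which inverts the signature.

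**Spanning.** Consider any finite product $F(z)=e^{zt_1X_{j_1}}\cdots e^{zt_lX_{j_l}}$, of any length $l$. By (14), $Z(F)$ is a linear combination of products $F_{l_1}\cdots F_{l_p}$ with $l_1+\dots+l_p=q$, and the weights depend only on $q$.

Split a word $K$ of length $q$ into consecutive pieces $K_1,\dots,K_p$ of lengths $l_1,\dots,l_p$. The coefficient of $X_K$ in $F_{l_1}\cdots F_{l_p}$ is $S_{K_1}\cdots S_{K_p}$, where $S=F(1)$ is a signature. By the shuffle identity, this number is a fixed linear function of $F_q$. Hence there is a linear map $\Pi$ on the homogeneous polynomials of degree $q$ such that

$$Z(F)=\Pi(F_q)\quad\text{for all such products }F .$$

Averaging over the signs gives

$$2^{-q}\sum_\sigma\sigma_1\cdots\sigma_q\,F_q^{I,\sigma}=X_I,$$

because a term survives only if each of the $q$ exponentials contributes an odd power. Thus the $F_q^{I,\sigma}$ span all homogeneous polynomials of degree $q$, and $\mathcal Z_q$ spans the range of $\Pi$.

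Finally, let $Y=[X_{i_1},[X_{i_2},\dots,X_{i_q}]\cdots]$. The corresponding nested group commutator of the $e^{zX_{i_j}}$ is a product of the above type, and it equals $F(z)=1+z^qY+O(z^{q+1})$. For this series, (14) gives $Z(F)=\kappa_qY$. By (15), $Y$ lies in the range of $\Pi$. Such brackets span the Lie polynomials of degree $q$, and so does $\mathcal Z_q$. ∎

### A.3 Proof of Lemma 3

The set $\Omega$ is compact. By Assumption 3, the ratios $\Gamma(x)/\|x\|^2$ and $\|\nabla\Gamma(x)\|/\|x\|$ lie between two positive constants on $\Omega\setminus\{0\}$. Taylor's formula gives

$$\Gamma(x+e)\le\Gamma(x)+\nabla\Gamma(x)^\top e+c\|e\|^2,\qquad x\in\Omega,\ \|e\|\le1. \tag{16}$$

Let $\mathcal Z=\mathcal Z_1\cup\dots\cup\mathcal Z_r$. By Lemma 2 and Assumption 2, the vectors $Z^g(x)$, $Z\in\mathcal Z$, span $\mathbb R^n$ for every $x\in\Omega$. The continuous function $\max_Z|\xi^\top Z^g(x)|$ therefore has a positive minimum over $x\in\Omega$ and $\|\xi\|=1$. Consequently, there is $\beta>0$ such that

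$$\max_{Z\in\mathcal Z}|\nabla\Gamma(x)^\top Z^g(x)|\ge\beta\|x\|,\qquad x\in\Omega. \tag{17}$$

Take $Z\in\mathcal Z_q$ with $q\le r$, and $|s|\le1$. Extend the sequence of Lemma 2 to length $N$ with zeros, which does not change its signature. Its iterated integrals vanish for $|I|<q$. For $q\le|I|<r$ they are at most $c|s|^{|I|/q}\le c|s|$ in absolute value, and $\|\mathbf u\|^r\le c|s|$ as well. Using also (2), with the remainder at order $q+1$, we obtain

$$\rho(\mathbf u)\le c|s|,\qquad \|\phi_g(N;x,\mathbf u)-x-sZ^g(x)\|\le c|s|^{1+1/q}\le c|s|^{1+1/r}. \tag{18}$$

Given $x\in\Omega$, choose $Z$ attaining the maximum in (17). Take $|s|=\epsilon\|x\|$, with the sign that makes $s\nabla\Gamma(x)^\top Z^g(x)\le0$. Since $\|\mathbf u\|\le c\epsilon^{1/r}$, all sufficiently small $\epsilon>0$ give $\mathbf u\in\mathcal U^N$ and $c_0\|\mathbf u\|\le\min\{\eta,1\}$, uniformly in $x$. By (6a), the predicted states lie in $\Omega\oplus\mathcal B_\eta\subseteq\mathcal X\ominus\mathcal B_\eta$, so $\mathbf u$ is feasible.

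Combining (16)–(18) gives

$$V_N(x,\mathbf u)\le\Gamma(x)-\beta\epsilon\|x\|^2+c\big(\epsilon^{1+1/r}+\epsilon^2\big)\|x\|^2 .$$

Fix $\epsilon$ so small that the last term is at most $\beta\epsilon\|x\|^2/2$. Since $\Gamma(x)\le c\|x\|^2$, inequality (9) follows. ∎

### A.4 Proof of Theorem 1

**Effect of a complete plan.** On $\Omega$ we have $\|\nabla\Gamma\|\le c\sqrt\Gamma$. Hence (16) implies

$$\sqrt{\Gamma(y+e)}\le\sqrt{\Gamma(y)}+c_1\|e\|,\qquad y\in\Omega,\ \|e\|\le1,$$

for some $c_1>0$. Set $c_2=c_0c_1\max\{1,\mu^{-1/2}\}$ and $\lambda_1=(1+\sqrt\gamma)/2$, with $\gamma$ from Lemma 3. Choose $\delta,\bar w\in(0,1]$ such that

$$\sqrt\gamma\,(1+c_2\delta)\le\lambda_1,\qquad c_2\bar w\le(1-\lambda_1)\sqrt\omega,\qquad c_0\Big(\delta\max_{\mathcal U^N}\|\mathbf u\|+\bar w\Big)\le\min\{\eta,1\}. \tag{19}$$

Suppose that a feasible sequence of cost $V\le\omega$ is applied in full from time $k$. Its predicted final state $y$ satisfies $\Gamma(y)\le V$, so $y\in\Omega$. Also $\rho(\mathbf u)\le\sqrt{V/\mu}$. The final prediction error is at most one by (6b) and (19). Therefore (6c) gives

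$$\sqrt{\Gamma(x(k+N))}\le(1+c_2\delta)\sqrt V+c_2\|\mathbf w\|_\infty. \tag{20}$$

**Robust contractivity.** For $x\in\Omega$, let $\mathbf u$ solve $P_N(x)$. By (9), (19) and (20) with $\mathbf w=\mathbf 0$, we have $\Gamma(\phi_{\tilde g}(N;x,\mathbf u))\le\lambda_1^2\Gamma(x)$ for all $\tilde g\in\mathcal G_\delta$. Moreover $\mu\|\mathbf u\|^{2r}\le\Gamma(x)$, so $\|\mathbf u\|\le c\|x\|^{1/r}$. This proves (4).

**Recursive feasibility.** Let $0=k_0<k_1<\cdots$ be the update instants, and let $\theta_l=\theta(k_l)$. We show by induction that $\theta_l\le\gamma\omega$, which includes feasibility at $k_l$. For $l=0$ this is Lemma 3.

If the cost test holds at $k_{l+1}$, then $\theta_{l+1}\le\nu\theta_l\le\gamma\omega$. Otherwise the stored plan has been applied in full. Then (19) and (20) give

$$\sqrt{\Gamma(x(k_{l+1}))}\le\lambda_1\sqrt\omega+(1-\lambda_1)\sqrt\omega=\sqrt\omega .$$

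Thus $x(k_{l+1})\in\Omega$, and Lemma 3 gives $\theta_{l+1}\le\gamma\Gamma(x(k_{l+1}))\le\gamma\omega$.

**Constraint satisfaction.** Every applied input belongs to a feasible sequence. For $k\in[k_l,k_{l+1}]$, the state predicted at $k_l$ lies in $\mathcal X\ominus\mathcal B_\eta$. By (6b) and (19), the true state is within $\eta$ of it, so $x(k)\in\mathcal X$.

**Input-to-state stability.** Let $\lambda_2=\max\{\lambda_1,\sqrt\nu\}<1$. In both cases of the induction, using (20) in the second,

$$\sqrt{\theta_{l+1}}\le\lambda_2\sqrt{\theta_l}+c_2\|\mathbf w\|_\infty .$$

Since $\sqrt{\theta_0}\le c\|x(0)\|$, it follows that

$$\sqrt{\theta_l}\le c\big(\lambda_2^l\|x(0)\|+\|\mathbf w\|_\infty\big). \tag{21}$$

Let $k_l\le k<k_{l+1}$. The stored sequence satisfies $\|\mathbf u\|\le(\theta_l/\mu)^{1/(2r)}$, and its predicted final state has norm at most $c\sqrt{\theta_l}$. By (6a), every predicted state is within $2c_0\|\mathbf u\|$ of the final one. Adding (6b), and using $\theta_l\le\omega$ and $\bar w\le1$, we get

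$$\|x(k)\|+\|u(k)\|\le c\big(\sqrt{\theta_l}+\|\mathbf w\|_\infty\big)^{1/r}.$$

Finally, $k<k_{l+1}\le(l+1)N$, so $l>k/N-1$. Together with (21), this proves (10) with $\lambda=\lambda_2^{1/N}$. ∎

### A.5 Proof of Lemma 4

Write $A_b=A(t_b)$. Choose unit vectors $\xi_1,\dots,\xi_B\in\mathbb R^{2d}$ in succession, with $\xi_b$ orthogonal to

$$\mathcal V_b,\qquad \xi_i\ \ (i<b),\qquad (A_b-A_i)\xi_i\ \ (i<b).$$

These are at most $2(d-b)+1+2(b-1)=2d-1$ linear conditions, so the choice is possible. Since $\dot A$ is skew-symmetric with range in $\mathcal V_b$, we have $\dot A\xi_b=0$ on $[t_b,t_{b+1}]$. Hence $A(t)\xi_b=A_b\xi_b$ on that interval.

Let $\Xi$ and $H$ have columns $\xi_b$ and $A_b\xi_b$, respectively. Then $\Xi^\top\Xi$ is the identity. The matrix $K=\Xi^\top H$ is skew-symmetric, because its diagonal vanishes and, for $i<b$,

$$K_{ib}+K_{bi}=\xi_i^\top A_b\xi_b+\xi_b^\top A_i\xi_i=-\xi_b^\top(A_b-A_i)\xi_i=0 .$$

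Define

$$M=H\Xi^\top-\Xi H^\top-\Xi K\Xi^\top .$$

This matrix is skew-symmetric, and $\|M\|\le3\|H\|\le3\sqrt d\max_b\|A_b\|$. Moreover, $M\Xi=H-\Xi K^\top-\Xi K=H$. Therefore $(A(t)-M)\xi_b=0$ on $[t_b,t_{b+1}]$. The matrix $A(t)-M$ is thus singular for all $t$, and its Pfaffian vanishes. ∎

### A.6 Proof of Theorem 2

**Degree of nonholonomy.** Let $g_i$ be the field multiplying $v_i$, and $g_0$ the one multiplying $u_0$. For $i<j$ we have $[g_i,g_j]=2\,\partial/\partial A_{ij}$. Given $J=\{j_1<\dots<j_{2l}\}$, bracket $g_0$ successively with

$$\partial/\partial A_{j_1j_2},\ \dots,\ \partial/\partial A_{j_{2l-1}j_{2l}} .$$

The result is a multiple of a bracket of length $2l+1$. It equals $\partial/\partial y_J$ plus a combination of the $\partial/\partial y_{J'}$ with $J'\supsetneq J$. These fields, together with the $g_i$ and the $[g_i,g_j]$, span the state space at every point. Thus Assumption 2 holds with $r=2d+1$.

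**Statement 1.** Let $R\in(0,1]$, to be fixed below in terms of $\delta$, and let $e_\star$ be the unit vector of the coordinate $y_\star$. For $0<s<R$, let $x^s$ minimize $\Gamma$ on $\{x\in\mathcal B_R:y_\star=s\}$. Then $x^s\ne0$. Since $\Gamma(x^s)\le\Gamma(se_\star)\to0$, we have $x^s\to0$ as $s\to0$.

Fix a controller. Run it from $x(0)=x^s$ on the auxiliary system obtained from (11) by setting $\dot y_\star=0$. Let $T$ be the first instant $k\le N$ with $\|x(k)\|>R$, or $T=N$ if there is none. Because

$$T\le d(d-1)=\sum_{b=1}^{d-1}2(d-b),$$

the first $T$ steps can be divided into consecutive nonempty blocks, with at most $2(d-b)$ steps in block $b$. Let $t_b<T$ be the starting time of that block, and let $\mathcal V_b$ be the span of $a(t_b)$ and the inputs $v$ used in it. Throughout the block, $a(t)$ and $v$ lie in $\mathcal V_b$, and so does the range of $\dot A$. Lemma 4 gives a skew-symmetric $M$ with $\|M\|\le cR$ and $\operatorname{Pf}(A(t)-M)=0$ on $[0,T]$.

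Now consider the plant obtained from (11) by setting

$$\dot y_\star=\operatorname{Pf}(A-M)\,u_0. \tag{22}$$

It differs from the model by a polynomial of bounded degree with coefficients of size at most $cR$, multiplied by the fixed cutoff function. For any given $C^l$ norm, it therefore belongs to $\mathcal G_\delta$ once $R$ is small enough. This choice of $R$ does not depend on $\Gamma$, on $s$ or on the controller.

The auxiliary trajectory solves the equations of this plant on $[0,T]$. By induction on $k$, the controller receives the same measurements and selects the same inputs on both systems up to time $T$. Hence either the plant leaves $\mathcal B_R$ at time $T$, or $x(k)\in\mathcal B_R$ and $y_\star(k)=s$ for all $k\le N$. In the second case, $\Gamma(x(k))\ge\Gamma(x^s)$ by the choice of $x^s$.

A fixed sequence with $\|\mathbf u\|\le\alpha(\|x^s\|)$ is a particular controller. For small $s$, it keeps every plant of $\mathcal G_\delta$ inside $\mathcal B_R$, since the fields are uniformly bounded. Only the second case is then possible, and it contradicts (4).

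**Statement 2.** Let $\Gamma(x)=x^\top Px$ and $x=sP^{-1}e_\star$, and take any $\mathbf u$ with $\|\mathbf u\|\le\alpha(\|x\|)$. The model trajectory stays in a ball of radius $R_s$, where $R_s\to0$ as $s\to0$. Lemma 4 applies as before, with $T=N$, and gives $\|M\|\le cR_s$. The Pfaffian of a sum has the expansion [23, Lemma 4.2]

$$\operatorname{Pf}(A-M)=\operatorname{Pf}(A)+\sum_{J\subsetneq[1,2d],\ |J|\text{ even}}\pm\operatorname{Pf}(M_{J^c})\operatorname{Pf}(A_J),$$

where $J^c$ is the complement of $J$ and the signs depend only on $J$ and $d$. The left-hand side vanishes along the trajectory. Multiply by $u_0$ and integrate up to any $j\le N$. With $\Delta=\phi_g(j;x,\mathbf u)-x$, this gives $|e_\star^\top\Delta|\le cR_s\|\Delta\|$ for small $s$. Completing the square,

$$\Gamma(x+\Delta)=\Gamma(x)+2s\,e_\star^\top\Delta+\Delta^\top P\Delta\ge\Gamma(x)-\frac{c^2R_s^2s^2}{\lambda_{\min}(P)} .$$

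Since $\Gamma(x)=s^2e_\star^\top P^{-1}e_\star$, the right-hand side exceeds $\gamma\Gamma(x)$ for any fixed $\gamma<1$ and all small $s$. ∎

### A.7 Proof of Proposition 1

Let $2d=2^\ell$. The state consists of the following variables:

- scalars $x_0$ and $y_\star$;
- scalars $a_I$ and $p_I$ for each word $I$ over $\{1,2\}$ of length at most $\ell$;
- a skew-symmetric matrix $A$ indexed by the words of length $\ell$.

Let $a,p\in\mathbb R^{2d}$ collect the $a_I$ and the $p_I$ with $|I|=\ell$. With $v_i=x_0^{\,i}u_2$ for $i\in[0,4]$, the model is

$$\dot x_0=u_1,\qquad \dot a_\emptyset=v_3,\qquad \dot p_\emptyset=v_4,$$

$$\dot a_{Ii}=a_Iv_i,\qquad \dot p_{Ii}=p_Iv_i\qquad(|I|<\ell,\ i\in\{1,2\}),$$

$$\dot A=(ap^\top-pa^\top)v_1,\qquad \dot y_\star=\operatorname{Pf}(A)\,v_0 .$$

**Degree of nonholonomy.** Let $G_i$ be the field multiplying $v_i$. We have $G_3=\partial/\partial a_\emptyset$ and $[\partial/\partial a_I,G_i]=\partial/\partial a_{Ii}$ for $|I|<\ell$ and $i\in\{1,2\}$. Thus $\partial/\partial a_I$ is a bracket of the $G_i$ of length $|I|+1$, and so is $\partial/\partial p_I$. For distinct words $I,J$ of length $\ell$,

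$$[\partial/\partial a_I,[\partial/\partial p_J,G_1]]=\pm\,\partial/\partial A_{IJ}$$

has length $2\ell+3$. Bracketing $G_0$ with $d$ such fields, taken over disjoint pairs of words, gives $\pm\partial/\partial y_\star$ with length $d(2\ell+3)+1$.

The actual input fields are $g_1=\partial/\partial x_0$ and $g_2=\sum_ix_0^{\,i}G_i$. The fields $\operatorname{ad}_{g_1}^ig_2$, $i\in[0,4]$, are tangent to each hyperplane on which $x_0$ is constant. On such a hyperplane, every $G_i$ is a linear combination of them with constant coefficients. Hence Assumption 2 holds with $r=5\big(d(2\ell+3)+1\big)$.

**Length of the blocks.** During one step, the $v_i$ are polynomials in time of degree at most four. The vectors $a(t)$ and $p(t)$ are therefore polynomials of degree at most $5(\ell+1)$. So the range of $\dot A$ stays in a subspace of dimension at most $D=10\ell+12$ during that step. Lemma 4 then allows $\lfloor(2(d-b)+1)/D\rfloor$ steps in block $b$, and

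$$\sum_{b=1}^d\Big\lfloor\frac{2(d-b)+1}D\Big\rfloor\ge\frac{d^2}D-d .$$

For any $N$ up to this number, the proof of statement 1 in Appendix A.6 applies with these blocks, and with $v_0$ in place of $u_0$ in (22). As $\ell\to\infty$, $r$ is of order $d\ell$ and $\ell$ is of order $\log r$. Hence $d^2/D-d\ge c\,r^2/\log^3r$ for all large $\ell$, with an absolute constant $c>0$. ∎

## References

[1] D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica* 36, 2000.

[2] M. A. Müller, K. Worthmann. Quadratic costs do not always work in MPC. *Automatica* 82, 2017.

[3] J.-M. Coron, L. Grüne, K. Worthmann. Model predictive control, cost controllability, and homogeneity. *SIAM J. Control Optim.* 58, 2020.

[4] M. Rosenfelder, H. Ebel, J. Krauspenhaar, P. Eberhard. Model predictive control of non-holonomic vehicles: beyond differential-drive. arXiv:2205.11400, 2022.

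[5] E. F. P. Krendelsberger, J. Krauspenhaar, L. Bold, M. Rosenfelder, P. Eberhard, H. Ebel, K. Worthmann. Model predictive control: systematic design tailored to nonholonomic systems. arXiv:2610.29728, 2026.

[6] S. J. Kuntz, J. B. Rawlings. Beyond inherent robustness: strong stability of MPC despite plant-model mismatch. *IEEE Trans. Automat. Control*, 2025.

[7] I. Schimperna, K. Worthmann, M. Schaller, L. Bold, L. Magni. Data-driven model predictive control: asymptotic stability despite approximation errors exemplified in the Koopman framework. *Automatica*, 2026.

[8] S. L. de Oliveira Kothare, M. Morari. Contractive model predictive control for constrained nonlinear systems. *IEEE Trans. Automat. Control* 45, 2000.

[9] M. Alamir. Contraction-based nonlinear model predictive control formulation without stability-related terminal constraints. *Automatica* 75, 2017.

[10] N. Noroozi, R. Geiselhart, L. Grüne, F. R. Wirth. Control of discrete-time nonlinear systems via finite-step control Lyapunov functions. arXiv:1908.09660, 2019.

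[11] A. Fürnsinn, C. Ebenbauer, B. Gharesifard. Flexible-step model predictive control based on generalized Lyapunov functions. arXiv:2211.02780, 2022.

[12] M. Polver, D. Limon, F. Previdi, A. Ferramosca. Robust contraction-based model predictive control for nonlinear systems. arXiv:2502.02394, 2025.

[13] P. Morin, C. Samson. Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics. *ESAIM Control Optim. Calc. Var.* 4, 1–35, 1999.

[14] M. K. Bennani, P. Rouchon. Robust stabilization of flat and chained systems. *European Control Conference*, 2642–2646, 1995.

[15] M. Ohnishi et al. Signatures meet dynamic programming: generalizing Bellman equations for trajectory following. arXiv:2312.05547, 2023.

[16] A. Scampicchio, M. N. Zeilinger. On the role of the signature transform in nonlinear systems and data-driven control. arXiv:2409.05685, 2024.

[17] M. Motta, F. Rampazzo. Lyapunov-like functions involving Lie brackets. arXiv:1608.02712, 2016.

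[18] G. Fusco, M. Motta, F. Rampazzo. A Lie-bracket-based notion of stabilizing feedback in optimal control. arXiv:2302.08915, 2023.

[19] K. Murota, J. W. Dai, B. Koczor. Product formulae with exponentially improved overhead. arXiv:2611.37887, 2026.

[20] A. Shpilka, A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity* 10, 2001.

[21] C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

[22] F. Jean. Control of nonholonomic systems and sub-Riemannian geometry. arXiv:1209.4387, 2012.

[23] J. R. Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. *Advances in Mathematics* 83, 1990.
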